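# THREE-STAGE SURFACE FITTING: A SHORT PROOF OF CONSISTENCY OFF THE JUMP CURVES

Claude

*Autonomous unpublished manuscript*

We give a short proof of the consistency theorem for the three-stage surface fit of Qiu (1998) on an $n\times n$ grid, under his conditions on the errors and window widths and mild pointwise conditions on the kernel. The fit is uniformly $L^2$ consistent away from the jump location curves and the border. For window width of order $n^{1/2}$, its mean squared error is $O(n^{-1})$ at every interior point off the curves. For width of order $n^{2/3}$, it is $O(n^{-4/3})$ uniformly away from the curves and the border, provided that the estimate of the noise level $\sigma$ falls below $\sigma/2$ with probability $O(n^{-2/3})$. The proof needs no analysis of the estimated gradients or the principal component lines. The restrictions on the kernel, on the estimate of $\sigma$ and to points off the curves are absent from the printed theorem. Examples show that it is false if any one of the three is dropped.

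*AMS subject classifications.* Primary 62G05; secondary 62G20.

*Key words and phrases.* Discontinuous regression surfaces, half-planes, jump location curves, maximal inequality, mean squared error.

## 1. Introduction

This paper gives a short proof of the convergence rates of a jump-preserving smoother. Surfaces with jumps arise as image intensities and as geological layers, and an ordinary local average blurs them. Qiu (1998) proposed a remedy in three stages: flag the design points at which a jump is suspected, pass a principal component (PC) line through the flagged points in each window, and average the observations on the same side of that line as the center.

His main result [Qiu (1998), Theorem 5.1] makes three assertions. The fit is uniformly $L^2$ consistent away from the jump location curves (JLCs). Its mean squared error (MSE) there is $O(n^{-4/3})$ for window width of order $n^{2/3}$. Near the JLCs, its MSE is $O(n^{-1})$ for width of order $n^{1/2}$.

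The only earlier proof that we know is the original one. It starts from an expansion of local least squares slopes [Qiu and Yandell (1997)] and a uniform strong law [Qiu (1997)]. It then establishes Hausdorff convergence of the flagged set and convergence of the PC lines to tangents. Finally, bias and variance are computed as though the averaging set were nonrandom. That last step needs further justification, because the set depends on the errors being averaged, and almost sure convergence gives no rate in mean square.

Our proof replaces this chain by two observations. First, the averaging set is cut out by a half-plane containing the center. The noise is small for all such half-planes at once, so it does not matter which one the procedure selects. This gives consistency and the rate $n^{-1}$ off the JLCs. Second, a window far from the JLCs rarely contains a flagged point unless $\sigma$ is underestimated. This gives the rate $n^{-4/3}$. Beyond elementary facts, we use only the Marcinkiewicz–Zygmund moment inequality.

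The techniques are known. Bounding the noise over all admissible averaging sets is a standard approach to data-dependent partitions [Nobel (1996)]. The closest result to our first step is Theorem 4 of Bettinger, Portier and Saumard (2026), which covers Vapnik–Chervonenkis classes of neighborhoods. It assumes sub-Gaussian errors and carries a logarithmic factor, so it does not give the rates needed here. Polzehl and Spokoiny (2003) studied data-selected windows for images. Salmon, Willett and Arias-Castro (2012) split the risk of a two-stage filter according to the success of the first stage, as we do. Appendix A is Kolmogorov's chaining argument, with inner and outer approximations of the kind used for set-indexed sums [Alexander and Pyke (1986)]. Appendix B begins with a reduction to block averages from Qiu's Appendix A and continues with the truncation method of Fuk and Nagaev (1971).

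We do not prove Qiu's theorem word for word, because in that form it is false. It needs pointwise conditions on the kernel. Its rate $n^{-4/3}$ needs more than consistency of the estimate of $\sigma$. Its last assertion fails on the JLCs, and cannot be made uniform up to them. We prove all three assertions with these corrections and give a counterexample for each correction.

Section 2 describes the fit. Sections 3 and 4 state the two observations, and Section 5 states the theorem. The counterexamples, which play no part in the proof, are in Section 6. Section 7 closes with some remarks. The proofs of the two lemmas and the theorem are in the Appendix.

## 2. The three-stage fit

At the design points $x=(i/n,j/n)$, $1\le i,j\le n$, we observe $f(x)$ plus an error. Let $D$ denote the union of the JLCs, a relatively closed subset of $(0,1)^2$. The procedure uses two odd window widths, $k$ and $h=2m+1$; the latter is Qiu's $k^*$.

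Fix a design point $x$ away from the border, and index the data by their offsets $u=(u_1,u_2)\in\mathbb Z^2$:

$$z_u=f(x+u/n)+e_u .$$

The smoothing window is $W=\{-m,\dots,m\}^2$. The weights are $w_u=K(Lu/h)$, where $K$ is a kernel on $[-L/2,L/2]^2$.

*Stage 1.* Let $\bar z_u$ be the mean of the data in the $k\times k$ block centered at $u$. The least squares slopes in that block determine two adjacent blocks, whose centers $u'$ and $u''$ are at sup-norm distance $k$ from $u$. Put

$$\delta_u=\min\{|\bar z_u-\bar z_{u'}|,\ |\bar z_u-\bar z_{u''}|\},\qquad b=\sqrt2\,\hat\sigma Z_n/k,$$

where $\hat\sigma$ estimates the error standard deviation and $Z_n$ is a nonrandom normal quantile. The jump candidates in the window form the set $F=\{u\in W:\delta_u>b\}$.

*Stage 2.* Let $\mu$ and $(c_{ij})$ be the mean and covariance matrix of the points of $F$, and let $\lambda$ be the smaller eigenvalue of that matrix. The PC line is given by $g=0$, where

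$$g(u)=c_{12}(u_1-\mu_1)+(\lambda-c_{11})(u_2-\mu_2).$$

If $F$ is empty, then $g\equiv0$.

*Stage 3.* Of the sets $\{u\in W:g(u)\ge0\}$ and $\{u\in W:g(u)<0\}$, let $S$ be the one containing $0$. The fit is

$$\hat f(x)=\sum_{u\in S}w_uz_u\Big/\sum_{u\in S}w_u .$$

At a point that is not a design point, we use the fit at the nearest design point.

The proof uses only two properties of $S$, both immediate from its definition.

- **(P1)** $S=W\cap H$ for an open or closed half-plane $H$ containing $0$.
- **(P2)** If $F$ is empty, then $S=W$.

The following conditions are all implied by Qiu's.

- **(C1)** $f$ is twice continuously differentiable on $(0,1)^2\setminus D$.
- **(C2)** The errors are i.i.d. with mean $0$, variance $\sigma^2>0$ and $E|e_u|^p<\infty$ for some $p>4$.
- **(C3)** $k\asymp n^{2/p}$, $k\le h$, $h/n\to0$ and $Z_n/\log n\to\infty$.

Here $\asymp$ means "of the same order." Qiu assumes that $K$ is a positive density with zero first moments, and tacitly replaces sums of weights by integrals. We state explicitly what is needed.

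- **(K1)** $K$ is nonnegative, bounded, and bounded away from zero near the origin.
- **(K2)** $\sum_{u\in W}w_u\,u=O(h^{5/2})$.

Every Lipschitz kernel satisfying Qiu's assumptions has both properties, since comparison with the integral makes the sum in (K2) $O(h^2)$. The sum vanishes when $K$ is even. In particular, the product Epanechnikov kernel of his simulations is covered.

For $0<\varepsilon<1/2$, let $\mathscr D^*_\varepsilon$ be the set of points of $[\varepsilon,1-\varepsilon]^2$ at distance at least $\varepsilon$ from $D$. This agrees with Qiu's set of the same name. Its closed $\varepsilon/2$-neighborhood is a compact subset of $(0,1)^2\setminus D$, so the first and second derivatives of $f$ are bounded there.

Throughout, $n$ is sufficiently large, and $c$ and $C$ are positive constants that do not depend on $n$ or $x$. We write $\|X\|_r=(E|X|^r)^{1/r}$ and $E[X;A]=E[XI_A]$.

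## 3. Averages over half-planes

Without noise, the error of the fit over a set $S$ would be

$$\Delta(S)=\sum_{u\in S}w_u\{f(x+u/n)-f(x)\}\Big/\sum_{u\in S}w_u .$$

The first lemma says that the noise adds a term of order $1/h$, just as it would for a nonrandom set.

**LEMMA 3.1.** *Assume* (C2) *and* (K1). *For every random set $S$ with property* (P1), *however it depends on the data,*

$$\|\hat f(x)-f(x)-\Delta(S)\|_2\le C/h .$$

Appendix A contains the proof.

## 4. False jump candidates

Away from the JLCs, $\Delta(S)$ is always $O(h/n)$. It is smaller when $S=W$, because the linear terms then nearly cancel. By (P2), this cancellation can be lost only if the window contains a jump candidate.

**LEMMA 4.1.** *Assume* (C1)–(C3). *Uniformly over the design points $x\in\mathscr D^*_\varepsilon$,*

$$P(F\ne\varnothing,\ \hat\sigma\ge\sigma/2)\le Ch^2/n^2 .$$

Appendix B contains the proof.

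## 5. Consistency and rates of convergence

Put $r(x)=\hat f(x)-f(x)$ and $\pi_n=P(\hat\sigma<\sigma/2)$. As in Qiu's proof, the rates refer to the MSE $Er(x)^2$. His window widths $O(n^{2/3})$ and $O(n^{1/2})$ are read as exact orders, as his variance formulas require.

**THEOREM 5.1.** *Assume* (C1)–(C3) *and* (K1), *and fix $0<\varepsilon<1/2$.*

(a) *For any $\hat\sigma$, uniformly over the design points in $\mathscr D^*_\varepsilon$,*

$$Er(x)^2\le C\left(\frac1{h^2}+\frac{h^2}{n^2}\right)\longrightarrow0 .$$

(b) *If* (K2) *also holds, then uniformly over the same points,*

$$Er(x)^2\le C\left(\frac1{h^2}+\frac{h^4}{n^4}+\pi_n\frac{h^2}{n^2}\right).$$

*Thus the MSE is $O(n^{-4/3})$ when $h\asymp n^{2/3}$ and $\pi_n=O(n^{-2/3})$. For this $h$ and any $\hat\sigma$, we have $E[r(x)^2;\hat\sigma\ge\sigma/2]=O(n^{-4/3})$.*

(c) *Let $h\asymp n^{1/2}$. For any $\hat\sigma$, the MSE is $O(n^{-1})$ at every point of $(0,1)^2\setminus D$. If $\nabla f$ is bounded off $D$, this holds uniformly over the design points of $[\varepsilon,1-\varepsilon]^2$ at distance at least $h/n$ from $D$.*

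(d) *Let $h\asymp n^{1/2}$, and let $\Lambda$ be a set on which $f$ is Lipschitz. For any $\hat\sigma$, uniformly over all design points of $[\varepsilon,1-\varepsilon]^2$, including those on $D$,*

$$E[r(x)^2;\ x+S/n\subset\Lambda]=O(n^{-1}).$$

Appendix C derives the theorem from the two lemmas.

Parts (a)–(c) correspond to Qiu's three assertions. Part (d) is a rigorous form of his calculation on and near a JLC, which presupposes that the averaged points lie in one smooth piece of the surface.

If $\hat\sigma$ is merely consistent, part (b) still gives the rate $n^{-4/3}$ outside a single event whose probability tends to zero. The condition $\pi_n=O(n^{-2/3})$ is also easy to meet. For instance, in the manner of Rice (1984), let $\hat\sigma^2$ be half the average squared difference over $n\lfloor n/2\rfloor$ disjoint pairs of adjacent observations. When $f$ is bounded, this is an average of independent terms with means at least $\sigma^2$ and bounded variances. Chebyshev's inequality then gives $\pi_n=O(n^{-2})$.

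## 6. Why the corrections are needed

We treat the three corrections in turn. In each example the errors are standard normal, and the tuning parameters may be any that satisfy Qiu's conditions, unless specified further.

### 6.1. *The kernel*

The fit evaluates $K$ only on a countable set, about which integral conditions say nothing. Take $L=1$ and $K=1$, except that $K(\pm1/j,0)=j!$ for integers $j\ge2$. This kernel satisfies Qiu's assumptions.

The weights at $u=\pm(1,0)$ equal $h!$, and the remaining weights total $o(h!)$. By (P1), $S$ contains at least one of these two points. For $f=0$, therefore,

$$\hat f(x)\ge\min\{e_{(1,0)},e_{(-1,0)}\}-o_P(1),$$

and the fit is inconsistent.

Given (K1), condition (K2) is necessary for the rate $n^{-4/3}$. Take $\hat\sigma=1$, $h\asymp n^{2/3}$ and $f(x)=x_i$, where $i=1$ or $2$. Lemma 4.1 gives $P(S=W)\to1$, so by Lemma 3.1 that rate forces $\Delta(W)=O(1/h)$. Hence $\sum_Ww_uu_i=O(nh)=O(h^{5/2})$.

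### 6.2. *The estimate of $\sigma$*

Let $h\asymp n^{2/3}$, let $K$ be constant, let $f(x)=x_1+x_2$, and consider the design point nearest the center of the square. Take any sequence $q_n\to0$ with $n^{2/3}q_n\to\infty$. We alter a consistent estimate of $\sigma$ on an event of probability $q_n$ so that the MSE is at least $cq_nn^{-2/3}$. The altered estimate is still consistent, but the rate $n^{-4/3}$ fails.

The field $(\delta_u)$ is stationary because $f$ is linear. Each $\delta_u$ has no atoms, since it equals one of finitely many absolute values of nondegenerate normal variables. It depends only on errors within sup-norm distance $2k$ of $u$.

Put $Q=\{1,\dots,m\}^2$ and $Q_0=\{u\in Q:u_1,u_2>m/2\}$. Choose $b_n$ with $P(\min_{Q_0}\delta_u\le b_n)=1/50$. Since $25$ translates of $Q_0$ cover $W$, we have $P(\min_{W\setminus Q}\delta_u>b_n)\ge1/2$. These two events are independent, because $k/h\to0$. So, with probability at least $1/100$,

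$$U=\{u\in W:\delta_u\le b_n\}\quad\text{is a nonempty subset of }Q. \tag{6.1}$$

Let $A_n$ be the event that the observation at $(1/n,1/n)$ exceeds its upper $q_n$ quantile. It is independent of (6.1). On $A_n$, reset $\hat\sigma$ so that $b=b_n$.

Suppose that $A_n$ and (6.1) both occur. Then $F=W\setminus U$ has at least $3h^2/4$ points. The sums of $u$ and of $u_1u_2$ over $W$ vanish, and $0<\sum_Uu_i\le h^3/16$. It follows that

$$-h/12\le\mu_i<0,\qquad c_{12}<0,\qquad\lambda<c_{11}.$$

Thus $S=\{u\in W:a\cdot(u-\mu)>0\}$ with $a_1,a_2>0$.

Each row of $S$ is a final segment of $\{-m,\dots,m\}$, so its sum of $u_1$ is nonnegative. The same holds for columns and $u_2$. Suppose $a_1\ge a_2$, the other case being symmetric. Every row with $|u_2|\le h/12$ is cut within $h/4$ of its midpoint and contributes at least $ch^2$ to $\sum_Su_1$. Hence $\Delta(S)\ge ch/n$. Lemma 3.1 now yields the claimed bound:

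$$\|r(x)\|_2\ge c\,q_n^{1/2}h/n-C/h\ge c\,q_n^{1/2}n^{-1/3}.$$

### 6.3. *Points on and next to a JLC*

We use the two-point method of Le Cam (1973). Let $n$ be even, $x^0=(1/2,1/2)$ and $\ell(u)=u_2-\sqrt2\,u_1$. Consider

$$f_0(x)=I_{\{\ell(x-x^0)>0\}},\qquad f_1(x)=I_{\{\ell(x-x^0)\ge0\}}.$$

Both surfaces have a straight JLC with no singular points, and $x^0$ is the only design point on it. The two data distributions therefore differ in one observation, which is $N(0,1)$ under $f_0$ and $N(1,1)$ under $f_1$. Since $T^2+(T-1)^2\ge1/2$, every estimator $T$ satisfies

$$E_0T^2+E_1(T-1)^2\ge\frac12\int\min\{\phi(z),\phi(z-1)\}\,dz=\Phi(-1/2), \tag{6.2}$$

where $\phi$ and $\Phi$ are the standard normal density and distribution function. No estimator is $L^2$ consistent at $x^0$ for both surfaces.

Removing the JLC does not make the fit uniformly consistent either. Take $\hat\sigma=1$. By Dirichlet's approximation theorem, there is $v\in\mathbb Z^2$ with $|v_1|\le n/10$ and $0<\ell(v)\le10/n$. For a nonzero integer vector $u$ with $\|u\|_\infty\le2h$,

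$$|\ell(u)|=\frac{|u_2^2-2u_1^2|}{|u_2+\sqrt2\,u_1|}\ge\frac1{5h}>\ell(v).$$

Under $f_0$, the data within $2h$ grid steps of $x^0-v/n$ and of $x^0+v/n$ thus have the same laws as the data around $x^0$ under $f_0$ and $f_1$, respectively. The fit is the same function of these local data at each point. By (6.2), its MSEs at the two points, neither of which is on $D$, add up to at least $\Phi(-1/2)$.

## 7. Concluding remarks

Parts (a), (c) and (d) of Theorem 5.1 hold for any edge detector and any method of drawing the line, since they use only (P1). Part (b) requires in addition that false candidates be rare. None of the bounds depends on the true jumps being detected, which is why the proof can be short. It also means that these rates do not measure the benefit of the PC lines near an edge. That would require a bound on the MSE integrated over the strip of width $h/n$ around the JLCs, which we have not attempted.

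## APPENDIX

### A. Proof of Lemma 3.1

The quantity to be bounded is $\sum_S\xi_u/\sum_Sw_u$, where $\xi_u=w_ue_u$. A half-plane containing $0$ contains at least one of $u$ and $-u$. By (K1), $w_u\ge c$ on a symmetric set of at least $ch^2$ points. Hence $\sum_Sw_u\ge ch^2$, and it suffices to prove

$$\Big\|\max_H\Big|\sum_{u\in W\cap H}\xi_u\Big|\Big\|_p\le Ch, \tag{A.1}$$

where $H$ ranges over all half-planes.

The inequality of Marcinkiewicz and Zygmund (1937), combined with Minkowski's inequality, states that $\|\sum_i\eta_i\|_p\le C_p(\sum_i\|\eta_i\|_p^2)^{1/2}$ for independent centered variables $\eta_i$ and $p\ge2$. Bound a maximum of $p$th powers by their sum. For any $N$ nonrandom sets $A\subset W$, each with at most $d$ points, we obtain

$$\Big\|\max_A\Big|\sum_{u\in A}\xi_u\Big|\Big\|_p\le CN^{1/p}d^{1/2}. \tag{A.2}$$

The same bound holds with $|\xi_u|-E|\xi_u|$ in place of $\xi_u$.

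Since $W$ is finite, we may take $H$ closed. The eight symmetries of the square reduce (A.1) to half-planes lying below a line with slope in $[0,1]$. Translate $W$ to $\{1,\dots,h\}\times\{h+1,\dots,2h\}$. Every set $W\cap H$ then has the form

$$T=T(\alpha,\beta)=\{(s,t)\in W:t\le\alpha+\beta s/h\},\qquad 0\le\alpha\le2h,\quad0\le\beta\le h .$$

For $j\ge0$, round $\alpha$ and $\beta$ down to multiples $\alpha_j$ and $\beta_j$ of $2^j$, and put $T_j=T(\alpha_j,\beta_j)$. Then $T\supset T_0\supset T_1\supset\cdots$, and $T_j$ is empty once $2^j>2h$. So $T$ is the disjoint union of $T\setminus T_0$ and the layers $T_j\setminus T_{j+1}$ with $2^j\le2h$.

The $j$th layer has at most $2^{j+1}$ points in each of the $h$ columns. It is determined by $(\alpha_j,\beta_j)$, which takes at most $(4h/2^j)^2$ values. By (A.2), the layers contribute to (A.1) at most

$$C\sum_{2^j\le2h}(h/2^j)^{2/p}(2^jh)^{1/2}=Ch\sum_{2^j\le2h}(2^j/h)^{1/2-2/p}\le Ch,$$

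because $p>4$.

The remainder $T\setminus T_0$ lies in $R=T(\alpha_0+1,\beta_0+1)\setminus T_0$. There are at most $(4h)^2$ such sets $R$, each with at most $2h$ points, and

$$\Big|\sum_{T\setminus T_0}\xi_u\Big|\le\sum_R|\xi_u|\le Ch+\sum_R(|\xi_u|-E|\xi_u|).$$

By (A.2), the remainder contributes at most $Ch+Ch^{2/p+1/2}\le Ch$. This proves (A.1). $\square$

### B. Proof of Lemma 4.1

All blocks used to determine $F$ lie in $W'=\{u:\|u\|_\infty\le2h\}$. The gradient of $f$ is bounded on the square spanned by $x+W'/n$, uniformly in $x\in\mathscr D^*_\varepsilon$. The means of $f$ over adjacent blocks therefore differ by at most $Ck/n$. This is $o(1/k)$, since $k^2\asymp n^{4/p}=o(n)$.

If $\hat\sigma\ge\sigma/2$, then $b\ge\sigma Z_n/(\sqrt2\,k)$. In that case $F$ can be nonempty only if some $k\times k$ block $B\subset W'$ satisfies

$$\Big|\sum_{u\in B}e_u\Big|>\sigma kZ_n/4 .$$

Put $e'_u=e_uI_{\{|e_u|\le k\}}$. By Markov's inequality and $k^p\asymp n^2$,

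$$P(e'_u\ne e_u\text{ for some }u\in W')\le Ch^2k^{-p}\le Ch^2/n^2. \tag{B.1}$$

Since $Ee_u=0$, we have $|Ee'_u|\le E[|e_u|;|e_u|>k]\le\sigma^2/k$. The inequality $\exp(y)\le1+y+y^2$ for $|y|\le1$ then gives

$$E\exp(\pm e'_u/k)\le1+2\sigma^2/k^2 .$$

Multiply over the $k^2$ points of $B$ and apply Markov's inequality again:

$$P\Big(\Big|\sum_{u\in B}e'_u\Big|>\sigma kZ_n/4\Big)\le2\exp(2\sigma^2-\sigma Z_n/4)\le n^{-2},$$

because $Z_n/\log n\to\infty$. Summing over the at most $Ch^2$ blocks and adding (B.1) proves the lemma. $\square$

### C. Proof of Theorem 5.1

By Lemma 3.1, every event $A$ satisfies

$$E[r(x)^2;A]\le Ch^{-2}+2E[\Delta(S)^2;A]. \tag{C.1}$$

The weights are nonnegative and $0\in S$. Hence, whenever $f$ is Lipschitz on $x+S/n$ with a fixed constant,

$$|\Delta(S)|\le Ch/n. \tag{C.2}$$

These two bounds give (a) and (d).

They also give the uniform statement in (c). Indeed, if $x$ is at distance at least $h/n$ from $D$, then the square spanned by $x+W/n$ misses $D$, and the mean value theorem applies. For the pointwise statement, fix a point of $(0,1)^2\setminus D$. Its nearest design point eventually lies in $\mathscr D^*_{\varepsilon'}$ for a fixed $\varepsilon'>0$, and the values of $f$ at the two points differ by $O(1/n)$. Now apply (a).

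For (b), Taylor's formula, (K2) and $\sum_Ww_u\ge ch^2$ give

$$\Delta(W)^2\le C\left(\frac h{n^2}+\frac{h^4}{n^4}\right)\le C\left(\frac1{h^2}+\frac{h^4}{n^4}\right),$$

since $h/n^2$ is the geometric mean of $h^{-2}$ and $h^4/n^4$. By (P2), (C.2) and Lemma 4.1,

$$E[\Delta(S)^2;\hat\sigma\ge\sigma/2]\le\Delta(W)^2+C\frac{h^2}{n^2}\cdot\frac{h^2}{n^2},\qquad E[\Delta(S)^2;\hat\sigma<\sigma/2]\le C\pi_n\frac{h^2}{n^2}.$$

Substituting these bounds into (C.1) proves (b). $\square$

## REFERENCES

ALEXANDER, K. S. and PYKE, R. (1986). A uniform central limit theorem for set-indexed partial-sum processes with finite variance. *Ann. Probab.* **14** 582–597.

BETTINGER, J., PORTIER, F. and SAUMARD, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.

FUK, D. KH. and NAGAEV, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16** 643–660.

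LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

MARCINKIEWICZ, J. and ZYGMUND, A. (1937). Sur les fonctions indépendantes. *Fund. Math.* **29** 60–90.

NOBEL, A. (1996). Histogram regression estimation using data-dependent partitions. *Ann. Statist.* **24** 1084–1105.

POLZEHL, J. and SPOKOINY, V. (2003). Image denoising: pointwise adaptive approach. *Ann. Statist.* **31** 30–57.

QIU, P. (1997). Nonparametric estimation of jump surface. *Sankhyā Ser. A* **59** 268–294.

QIU, P. (1998). Discontinuous regression surfaces fitting. *Ann. Statist.* **26** 2218–2245.

QIU, P. and YANDELL, B. (1997). Jump detection in regression surfaces. *J. Comput. Graph. Statist.* **6** 332–354.

RICE, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* **12** 1215–1230.

SALMON, J., WILLETT, R. and ARIAS-CASTRO, E. (2012). A two-stage denoising filter: the preprocessed Yaroslavsky filter. arXiv:1208.6516.
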